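# THE SAMPLE COMPLEXITY OF STABLE SPARSE AND LOW-RANK COVARIANCE ESTIMATION: $k^2r$ VERSUS $kr^{3/2}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an $n\times n$ covariance matrix made of a rank-$r$ component on a $k\times k$ block and a residual $\Sigma_{\rm c}$. Chen, Chi and Goldsmith obtained a Frobenius error of order $(\|\Sigma_{\rm c}\|_*+\|\Sigma_{\rm c}\|_1/k)/\sqrt r$ from $O(k^2r\log n)$ quadratic measurements. We determine, up to logarithmic factors, how many measurements this error bound requires. Suppose that $n\ge k^2$ and that $r\le k$ exceeds a constant. Then order $k^2r$ is necessary, for any linear measurements and any decoder, if the guarantee is universal or the residual is arbitrary. If the residual is positive semidefinite and success is required only with probability $2/3$ for each fixed matrix, the answer drops to $kr^{3/2}$. This rate is attained by sub-Gaussian quadratic measurements with an exhaustive decoder, and by designed noiseless quadratic measurements with a polynomial-time decoder. The analysis also gives, up to constants, the metric entropy of the feasible set of the standard semidefinite relaxation of sparse PCA. It is $k\varepsilon^{-3}+k\varepsilon^{-2}\log(n\varepsilon^2/k)$ for $Ck^{-1/2}\le\varepsilon\le c$ and $n\ge2k/\varepsilon^2$.

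***Index Terms***— Quadratic Sampling, Instance Optimality, Lower Bounds, Metric Entropy, Sparse, Low-Rank

## 1. INTRODUCTION

Covariance matrices met in signal processing are seldom exactly sparse or exactly of low rank. A compressive estimator must therefore tolerate model mismatch, and this tolerance has its own cost in measurements. We study that cost when a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ is observed through
$$y_i=a_i^T\Sigma a_i+\eta_i,\qquad i=1,\dots,m.\tag{1}$$

Write $\Sigma=\Sigma_\Omega+\Sigma_{\rm c}$, where $\Sigma_\Omega$ has rank $r$ and is supported on a $k\times k$ block. Chen, Chi and Goldsmith [1] minimize $\operatorname{tr}(M)+\lambda\|M\|_1$ over the positive semidefinite (PSD) matrices that fit the data. With $\lambda\asymp1/k$, which covers every such $\Sigma_\Omega$, their noiseless error bound has order
$$\frac1{\sqrt r}\Big(\|\Sigma_{\rm c}\|_*+\frac1k\|\Sigma_{\rm c}\|_1\Big).\tag{2}$$
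It uses $O(k^2r\log n)$ measurements, although $\Sigma_\Omega$ has only about $kr$ degrees of freedom. We ask how much of this gap any method can close while retaining (2). Two features of the guarantee decide the answer.

**Universality:** One set of measurements may have to serve all matrices at once. In sketching, however, the matrix is often fixed before the measurements are drawn, and a guarantee for each matrix is enough.

**Positivity of the Residual:** The residual may be indefinite. If it comes from uncorrelated interference added to the signal, it is itself a covariance matrix.

### 1.1. Contributions

For $n\ge k^2$ and $r\le k$ above a constant, we show that the least number of measurements yielding (2) is as follows, up to logarithmic factors.

| | Arbitrary residual | PSD residual |
|---|---|---|
| All matrices at once | $k^2r$ | $k^2r$ |
| Each fixed matrix | $k^2r$ | $kr^{3/2}$ |

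The lower bounds are unconditional and allow arbitrary linear measurements, which may be adaptive in the second row. Thus no decoder, efficient or not, improves the worst-case count of [1] by more than a logarithm. Relaxing both features gains a factor of about $k/\sqrt r$. Even then, a factor of about $\sqrt r$ over the degrees of freedom remains.

The rate $kr^{3/2}$ rests on an approximation theorem. When the residual is PSD, the column space of $\Sigma$ is captured to accuracy (2) by a subspace of dimension $O(k\sqrt r)$ from a small fixed family. A coordinate subspace may need dimension of order $kr$ for the same accuracy. The theorem leads to a sharp entropy estimate, and its key lemma leads to a polynomial-time algorithm for designed measurements.

### 1.2. Related Work

Li and Voroninski [3] and Oymak et al. [4] proved lower bounds of about $\min\{k^2,n\}$ for particular families of convex programs. Such bounds do not apply to all decoders. Exactly structured matrices are determined by $O(kr\log n)$ measurements [5], and Bahmani and Romberg [6] attain this count efficiently with designed quadratic measurements. These results do not give (2) at that count. For sparse vectors, Cohen, Dahmen and DeVore [7] separated universal guarantees from guarantees in probability. Our universal lower bound adapts their averaging argument to the PSD cone.

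The set whose entropy we compute comes from the relaxation of d'Aspremont et al. [8]. Its $\ell_1$ constraint alone gives entropy $O(k^2\varepsilon^{-2}\log n)$. The closest estimate we know is due to Neykov [9, Lemma G.2]. For a related relaxation, he obtains $k\varepsilon^{-4}$, up to logarithms, by retaining $k\varepsilon^{-2}$ rows and $\varepsilon^{-2}$ eigenvalues. With $r\asymp\varepsilon^{-2}$, these two approaches correspond to $k^2r$ and $kr^2$ measurements. The rate $kr^{3/2}$ improves on both.

The proofs borrow several tools: Maurey's sampling argument [10], the exchangeability argument of Mourtada and Rosasco [11], the debiasing method of Rhee and Glynn [12], Cauchy projections [13], two-sided low-rank sketches [14], and Gaussian-channel lower bounds in the manner of [15].

### 1.3. Organization

Section 2 fixes the models. Section 3 states the results, and Section 4 proves them. Section 5 lists what remains open.

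## 2. SIGNAL MODELS

Throughout, $2\le k\le n$ and $1\le r\le k$. The norms $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. We write $P_B$ for the projection onto a set $B$ of coordinates. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between occurrences.

### 2.1. Measurement Model

A *scheme* observes $m$ exact real numbers $\langle A_i,\Sigma\rangle$ and returns an estimate $\hat\Sigma$. A *universal* scheme has fixed matrices $A_i$ and a deterministic decoder. A *pointwise* scheme may be randomized and may choose each $A_i$ after seeing the earlier answers. Its rules need only be measurable.

Our upper bounds use only nonadaptive measurements of the form (1). In the *sub-Gaussian model* of [1], the entries of the $a_i$ are i.i.d. sub-Gaussian, with mean zero, variance one and fourth moment greater than one.

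### 2.2. Covariance Structures and Stability

We consider decompositions
$$\Sigma=\Sigma_\Omega+\Sigma_{\rm c}\succeq0,\tag{3}$$
where $\Sigma_\Omega\succeq0$ has rank at most $r$ and is supported on $\omega\times\omega$ with $|\omega|\le k$. Put $\nu(M):=\|M\|_*+\|M\|_1/k$. For $\gamma\ge1$, the target is
$$\|\hat\Sigma-\Sigma\|_{\rm F}\le\gamma\,\frac{\nu(\Sigma_{\rm c})}{\sqrt r}.\tag{4}$$
In [1] the error is measured against $\Sigma_\Omega$. We measure it against $\Sigma$, as in [2, Theorems 1 and 3], because the decomposition (3) is not unique.

A universal scheme is *$\gamma$-stable* if (4) holds for all decompositions (3). A pointwise scheme is *$\gamma$-stable* if, for each decomposition, (4) holds with probability at least $2/3$. Stability *for PSD residuals* requires this only when $\Sigma_{\rm c}\succeq0$. Every version includes exact recovery when $\Sigma_{\rm c}=0$.

## 3. ALGORITHMS AND THEORETICAL GUARANTEES

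We begin with the limits that apply to all algorithms.

**Theorem 1.** *Let $\gamma\ge1$.*

*(a) A universal scheme that is $\gamma$-stable, even just for PSD residuals, satisfies*
$$m\ge\frac{r\min\{k^2,n\}}{32\gamma^2}.$$

*Moreover, there are $r_\gamma,c_\gamma>0$, depending only on $\gamma$, such that the following hold for $r\ge r_\gamma$.*

*(b) A pointwise $\gamma$-stable scheme satisfies $m\ge c_\gamma\,r\min\{k^2,n\}/\log n$.*

*(c) A pointwise scheme that is $\gamma$-stable for PSD residuals satisfies $m\ge c_\gamma\,r\min\{k\sqrt r,n\}/\log n$.*

Parts (a) and (b) are tight up to logarithms. Indeed, [2, Theorem 3] with sparsity $k^2r$ gives universal error $C\|\Sigma_{\rm c}\|_1/(k\sqrt r)$ from $O(k^2r\log n)$ measurements. Likewise, [2, Theorem 1] gives universal error $C\|\Sigma_{\rm c}\|_*/\sqrt r$ from $O(nr)$ measurements. The latter also matches (c) when $n\le k\sqrt r$. We now match (c) in the remaining range.

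### 3.1. Near-Optimal Estimation from Sub-Gaussian Measurements

Define
$$m_0:=kr^{3/2}+kr\log\Big(e+\frac n{kr}\Big).$$

**Proposition 1.** *There is a family $\mathcal U$ of subspaces of $\mathbb R^n$, depending only on $(n,k,r)$, with $\log|\mathcal U|\le Cm_0$ and $\dim U\le Ck\sqrt r$ for all $U\in\mathcal U$, that has the following property. For every decomposition (3) with $\Sigma_{\rm c}\succeq0$, there is a matrix $M_0\succeq0$ of rank at most $2r$, with range in some $U\in\mathcal U$, such that*
$$\operatorname{tr}M_0\le\operatorname{tr}\Sigma,\qquad\|\Sigma-M_0\|_{\rm F}\le C\nu(\Sigma_{\rm c})/\sqrt r.$$

Let $\mathcal M$ be the set of PSD matrices of rank at most $2r$ with range in a member of $\mathcal U$. As in [1], form the differences
$$\tilde y_i=y_{2i-1}-y_{2i},\qquad\mathcal B(M)_i=a_{2i-1}^TMa_{2i-1}-a_{2i}^TMa_{2i}.$$
Our first decoder is the exhaustive search
$$\hat\Sigma\in\operatorname{argmin}_{M\in\mathcal M}\|\tilde y-\mathcal B(M)\|_1.\tag{5}$$

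**Theorem 2.** *Fix a decomposition (3) with $\Sigma_{\rm c}\succeq0$. In the sub-Gaussian model, if $m\ge C_1m_0$, then with probability at least $1-e^{-c_1m}$ the estimate (5) satisfies*
$$\|\hat\Sigma-\Sigma\|_{\rm F}\le C_2\Big(\frac{\nu(\Sigma_{\rm c})}{\sqrt r}+\frac{\|\eta\|_1}m\Big)$$
*for every noise vector $\eta$. The constants depend only on the distribution of the entries.*

### 3.2. Polynomial-Time Estimation from Designed Measurements

**Theorem 3.** *There is a pointwise scheme that is $C$-stable for PSD residuals and uses at most $Ckr^{3/2}\log^2n$ nonadaptive, noiseless quadratic measurements. It needs to know only $(n,k,r)$. Its decoder consists of sorting, linear algebra, and polynomially many linear and second-order cone programs of polynomial size.*

The scheme locates the dominant rows of $\Sigma$. It then finds the remaining directions by estimating, without bias, the products of $\Sigma$ with $r$ sparse random vectors. Section 4.5 gives the details.

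### 3.3. Application to the Sparse PCA Relaxation

Let $\mathcal K=\{M\succeq0:\operatorname{tr}M\le1,\ \|M\|_1\le k\}$. Let $\mathcal N(\mathcal K,\varepsilon)$ be the least number of Frobenius balls of radius $\varepsilon$ that cover it.

**Corollary 1.** *If $Ck^{-1/2}\le\varepsilon\le c$ and $n\ge2k/\varepsilon^2$, then, up to universal constant factors,*
$$\log\mathcal N(\mathcal K,\varepsilon)\asymp\frac k{\varepsilon^3}+\frac k{\varepsilon^2}\log\frac{n\varepsilon^2}k.$$

The set $\mathcal K$ relaxes the convex hull of the matrices $xx^T$ with $x$ a $k$-sparse unit vector. By Maurey's argument, that hull has entropy at most $k/\varepsilon^2$, up to logarithms. In the stated range, the relaxation thus raises the exponent of $1/\varepsilon$ from two to three.

## 4. PROOFS

### 4.1. Proof of Theorem 1

**Part (a).** We may assume $m\le n^2/16$, since otherwise the bound holds. Let $\Pi$ be the orthogonal projection onto the span of the symmetrized $A_i$. The matrices $(e_ie_j^T+e_je_i^T)/\sqrt2$, $i<j$, are orthonormal. Hence one of them, say $E$, has a projection $F=\Pi E$ with
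$$\|F\|_{\rm F}^2\le m\Big/\binom n2\le\frac{4m}{n^2}\le\frac14.$$

Split $E=E_+-E_-$ and $F=F_+-F_-$ into positive and negative spectral parts, and set
$$\Sigma_1=E_++F_-,\qquad\Sigma_2=E_-+F_+.$$
The matrices $E_\pm$ have rank one and two nonzero rows. So both sums have the form (3), with PSD residuals. Since $\Sigma_1-\Sigma_2=E-\Pi E$, they give the same measurements and are at distance at least $\sqrt3/2$. Applying (4) to both gives
$$\frac{\sqrt3}2\le\frac\gamma{\sqrt r}\Big(\sqrt n+\frac{\sqrt2\,n}k\Big)\|F\|_{\rm F}\le2(1+\sqrt2)\,\gamma\sqrt{\frac m{r\min\{k^2,n\}}}.$$
Squaring proves (a).

The other two parts use a standard packing. Put $c_0=1/200$.

**Lemma 1.** *For $1\le\rho\le d$, there are at least $e^{2\rho d}$ matrices $Z\in\mathbb R^{d\times\rho}$ with $\|Z\|\le1$ and pairwise Frobenius distances at least $c_0\sqrt\rho$.*

*Proof.* Let $G\in\mathbb R^{d\times\rho}$ be standard Gaussian. Since $\mathbb E\|G\|\le2\sqrt d$, the matrix $G/(4\sqrt d)$ lies in the spectral unit ball with probability at least $1/2$. Bounding the density by its maximum shows that any Frobenius ball of radius $c_0\sqrt\rho$ has probability at most $(4c_0\sqrt e)^{\rho d}\le e^{-3\rho d}$. A maximal separated set therefore has at least $e^{3\rho d}/2$ elements. ∎

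**Parts (b) and (c).** Set $\rho=\lfloor c_0^2r/(66\gamma)^2\rfloor$, which is positive for $r\ge r_\gamma$. For $Z$ in the packing, define
$$F(Z)=\begin{bmatrix}I_\rho&\theta Z^T\\\theta Z&\theta^2ZZ^T\end{bmatrix}\succeq0,\tag{6}$$
padded with zeros to size $n$. For $0<\theta\le1$, these matrices have Frobenius norm at most $2\sqrt\rho$. Their pairwise distances are at least $\Delta:=c_0\theta\sqrt\rho$.

For (b), take $\theta=1/n$, $d=\min\{\lfloor n/2\rfloor,k^2\}$ and $\Sigma_\Omega=I_\rho\oplus0$. The residual has nuclear norm at most $3\theta\rho$. Its $\ell_1$ norm is at most $2\theta\rho\sqrt d+\theta^2d\sqrt\rho\le3k\theta\rho$.

For (c), take $\theta=1$, $d=\min\{\lfloor n/2\rfloor,\lceil k\sqrt\rho\,\rceil\}$ and $\Sigma_\Omega=0$. Then
$$\operatorname{tr}F(Z)\le2\rho,\qquad\|F(Z)\|_1\le2d\cdot2\sqrt\rho\le8k\rho.\tag{7}$$
In both cases $\rho\le d$ and $\nu(F(Z)-\Sigma_\Omega)\le10\theta\rho$.

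Draw $Z$ uniformly from the packing, and run the scheme on $F(Z)+W$, where
$$W=\tau\Big(I+\frac\Gamma{4n}\Big),\qquad\tau=\frac{c_0}{12n^3}.$$
Here $\Gamma$ is an independent standard Gaussian element of the Euclidean space of symmetric matrices. The scheme may be extended arbitrarily to inputs that are not PSD.

With probability at least $15/16$ we have $\|\Gamma\|_{\rm F}\le4n$. In that case $W\succeq0$, $\|W\|_{\rm F}\le\Delta/6$ and $\nu(W)\le\theta$. The input is then admissible, and the right side of (4) is at most $11\gamma\theta\rho/\sqrt r\le\Delta/6$. So the nearest matrix of the form (6) to $\hat\Sigma$ identifies $Z$ with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. By Fano's inequality, the information about $Z$ in the answers, given the scheme's random seed, is at least
$$\tfrac58\cdot2\rho d-\log2\ge\rho d/2.$$

By Gram–Schmidt, we may assume that the queries are orthonormal. Given $Z$, the seed and the earlier answers, the next answer is then Gaussian with standard deviation $\sigma=\tau/(4n)$. Apart from a known shift, its mean is at most $2\sqrt\rho$ in absolute value. Each answer thus carries at most $\frac12\log(1+4\rho/\sigma^2)\le C\log n$ nats. The chain rule gives $m\ge c\rho d/\log n$, which proves both parts. ∎

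### 4.2. Sparse Probes

We will use two elementary facts about a matrix $A\succeq0$.

* **(F1)** Its best rank-$r$ approximation $A_r$ satisfies $\|A-A_r\|_{\rm F}\le\operatorname{tr}(A)/\sqrt r$.
* **(F2)** If $BB^T\preceq A$, then every vector $Bz$ equals $A^{1/2}z'$ for some $z'$ with $\|z'\|_2\le\|z\|_2$.

Define the *weight* of coordinate $j$ by
$$\pi_j(A)=A_{jj}+\frac{\|Ae_j\|_1}k+\frac{\|Ae_j\|_2}{\sqrt k}.$$
When the matrix is clear, we write $\pi(T)=\sum_{j\in T}\pi_j$.

**Lemma 2.** *If $A\succeq0$, then $\sum_j\pi_j(A)\le\frac32\nu(A)$.*

*Proof.* Discard zero rows and let $D=\operatorname{diag}(\|Ae_j\|_1)$. Diagonal dominance gives $A\preceq D$, and hence $AD^{-1}A\preceq A$. Taking traces, $\sum_j\|Ae_j\|_2^2/D_{jj}\le\operatorname{tr}A$. By Cauchy–Schwarz,
$$\sum_j\|Ae_j\|_2\le\sqrt{\operatorname{tr}(A)\,\|A\|_1}\le\tfrac12\sqrt k\,\nu(A).$$
The other two terms of the weights sum to $\nu(A)$. ∎

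An *$N$-probe* is a vector with independent entries, each equal to a uniform sign with probability $p=10^{-4}/N$ and to zero otherwise. The next lemma is the main step in both upper bounds.

**Lemma 3.** *Let $A\succeq0$, $N\ge1$ and $I_0=\{j:\pi_j(A)>1/N\}$. Suppose that*
$$|I_0|\le3N,\qquad\sum_{j\notin I_0}\pi_j(A)\le3.\tag{8}$$
*Let $\xi_1,\dots,\xi_t$ be independent $N$-probes. Suppose that, conditionally on the probes, the vectors $\hat w_i$ are independent and satisfy*
$$\mathbb E\hat w_i=A\xi_i,\qquad\mathbb E\|\hat w_i-A\xi_i\|_2^2\le\kappa\|A\xi_i\|_1^2.$$
*Let $U_0$ be the span of the $\hat w_i$ and of the $e_j$, $j\in I_0$. Then, for every fixed $z$,*
$$\mathbb E\operatorname{dist}^2(A^{1/2}z,U_0)\le C\Big(\frac1t+\frac{\kappa k^2}N\Big)\|z\|_2^2.$$

*Proof.* Write $S=A^{1/2}$, and let $L$ be the complement of $I_0$.

*Step 1: truncation.* Call the support $T$ of a probe $\xi$ *light* if $T\subseteq L$ and $\pi(T)\le2/N$. Fix $j\in L$ and condition on $j\in T$. The support meets $I_0$ with probability at most $3Np$. By Markov's inequality, its other elements in $L$ have total weight above $1/N$ with probability at most $3Np$. Thus $T$ is light with conditional probability at least $1/2$.

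Call $\xi$ *good* if $T$ is light and $\xi^TA\xi\le12/N$. For any vector $v$, random signs satisfy $\mathbb E[(v^T\xi)^4\mid T]\le3\|P_Tv\|_2^4$. Writing $\xi^TA\xi$ as a sum of squares and applying Cauchy–Schwarz gives, for light $T$,
$$\mathbb E[(v^T\xi)^2\,\xi^TA\xi\mid T]\le3\|P_Tv\|_2^2\sum_{j\in T}A_{jj}\le\frac6N\|P_Tv\|_2^2.$$
So the event $\xi^TA\xi>12/N$ carries at most half of $\mathbb E[(v^T\xi)^2\mid T]=\|P_Tv\|_2^2$. Averaging over $T$ yields
$$\mathbb E[(v^T\xi)^2\mathbf 1_{\rm good}]\ge\frac p4\|P_Lv\|_2^2.$$
Consequently, the vector $x=\sqrt{N/12}\,S\xi\,\mathbf 1_{\rm good}$ satisfies
$$\|x\|_2\le1,\qquad\mathbb E\,xx^T\succeq c\,SP_LS.\tag{9}$$

*Step 2: ridge regression.* Let $x_i$ correspond to $\xi_i$. Put $H=I+\sum_{i\le t}x_ix_i^T$ and $\beta_i=x_i^TH^{-1}z$. Since $(u-1)/u^2\le1/4$ for $u\ge1$,
$$z-\sum_i\beta_ix_i=H^{-1}z,\qquad\sum_i\beta_i^2=z^TH^{-1}(H-I)H^{-1}z\le\frac{\|z\|_2^2}4.\tag{10}$$

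Following [11], take an independent copy $x$ and set $H_+=H+xx^T$. The Sherman–Morrison formula gives $|x^TH^{-1}z|\le2|x^TH_+^{-1}z|$. By (9) and the exchangeability of the $t+1$ vectors,
$$c\,\mathbb E\|P_LSH^{-1}z\|_2^2\le\mathbb E(x^TH^{-1}z)^2\le\frac4{t+1}\mathbb E\,z^TH_+^{-1}(H_+-I)H_+^{-1}z\le\frac{\|z\|_2^2}{t+1}.\tag{11}$$

*Step 3: inexact products.* The vector $\sqrt{N/12}\sum_i\beta_i\hat w_i$ lies in $U_0$, and so does every vector supported on $I_0$. Also $\beta_i=0$ unless $\xi_i$ is good. Hence (10) gives
$$\operatorname{dist}(Sz,U_0)\le\|P_LSH^{-1}z\|_2+\sqrt{N/12}\,\Big\|\sum_i\beta_i(\hat w_i-A\xi_i)\Big\|_2.$$
The $\beta_i$ depend only on the probes, and good probes satisfy $\|A\xi_i\|_1\le2k/N$. The errors are conditionally independent and centered. The last term therefore has second moment at most
$$\frac N{12}\cdot\frac{\|z\|_2^2}4\cdot\kappa\Big(\frac{2k}N\Big)^2=\frac{\kappa k^2}{12N}\|z\|_2^2.$$
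Together with (11), this proves the lemma. ∎

### 4.3. Proof of Proposition 1

Scale so that $\nu(\Sigma_{\rm c})=1$. If $\Sigma_{\rm c}=0$, the construction below simply returns $M_0=\Sigma$. Let $N=\lceil k\sqrt r\,\rceil$ and $N_\ell=2^\ell N$. Let $J\ge0$ be the least integer with $N_J\ge kr$.

*Construction.* Order the coordinates by decreasing $\pi_j(\Sigma_{\rm c})$. Let $B_{-1}$ contain the first $2N$ of them. For $0\le\ell<J$, let $B_\ell$ contain those in positions $(2N_\ell,2N_{\ell+1}]$. Let $B_J$ contain the rest. Some of these sets may be empty. Denote the principal submatrix of $\Sigma_{\rm c}$ on $B_\ell$ by $A^{(\ell)}$.

By Lemma 2, the weights on $B_\ell$ are at most $1/N_\ell$ for $\ell\ge0$. Passing to a principal submatrix does not increase weights. Hence $(A^{(\ell)},N_\ell)$ satisfies (8) with $I_0=\emptyset$. The row-sum bound also gives $\|A^{(J)}\|\le k/N_J\le1/r$.

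For $0\le\ell<J$, set
$$t_\ell=(\ell+1)^2r,\qquad s_\ell=\lceil(\ell+1)^22^{-\ell}N\rceil.$$
Draw $t_\ell$ independent $N_\ell$-probes on $B_\ell$. Approximate each product $w=A^{(\ell)}\xi$ by Maurey sampling:
$$\hat w=\frac{\|w\|_1}{s_\ell}\sum_{u=1}^{s_\ell}\operatorname{sign}(w_{j_u})\,e_{j_u}.$$
The indices $j_u$ are independent, with probabilities $|w_j|/\|w\|_1$, and $\hat w=0$ if $w=0$. This estimate is unbiased, with $\kappa=1/s_\ell$. Let $V_\ell$ be the span of the $t_\ell$ estimates. Since $s_\ell N_\ell\ge(\ell+1)^2k^2r$, Lemma 3 gives
$$\mathbb E\operatorname{dist}^2\big((A^{(\ell)})^{1/2}z,V_\ell\big)\le\frac{C\|z\|_2^2}{(\ell+1)^2r}.\tag{12}$$

Let $U$ be spanned by the $V_\ell$ and the coordinates in $\omega\cup B_{-1}$. Let $P$ project onto $U$, and put $Q=I-P$.

*Accuracy.* By (F2), the restriction of $\Sigma_{\rm c}e_j$ to $B_\ell$ equals $(A^{(\ell)})^{1/2}z$ for some $z$ with $\|z\|_2^2\le(\Sigma_{\rm c})_{jj}$. Sum (12) over the disjoint blocks, use $\|A^{(J)}\|\le1/r$ on the last block, and then sum over $j$. This gives $\mathbb E\|Q\Sigma_{\rm c}\|_{\rm F}^2\le C/r$.

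Fix an outcome that meets this bound, and set $M_0=\Sigma_\Omega+(P\Sigma_{\rm c}P)_r$. It has the required rank, range and trace. By (F1),
$$\|\Sigma-M_0\|_{\rm F}\le\sqrt2\,\|Q\Sigma_{\rm c}\|_{\rm F}+r^{-1/2}\le Cr^{-1/2}.$$

*Dimension and count.* Let $\mathcal U$ consist of all subspaces that this construction can produce. Since $J\le\log_2(2\sqrt r)$ and $r\le k$,
$$\dim U\le k+2N+rJ^3\le Ck\sqrt r.$$
The logarithm of the number of choices of $\omega,B_{-1},\dots,B_{J-1}$ is at most
$$C\sum_{\ell=0}^JN_\ell\log\Big(e+\frac n{N_\ell}\Big)\le Ckr\log\Big(e+\frac n{kr}\Big).$$

Given $B_\ell$, the line spanned by an estimate $\hat w$ is determined by a multiset of at most $s_\ell$ signed coordinates. As $|B_\ell|\le2N_\ell$, there are at most
$$\binom{4N_\ell+s_\ell}{s_\ell}\le e^{C(\ell+1)s_\ell}$$
such multisets. For $\ell<J$ we have $2^\ell<\sqrt r\le N$, so $s_\ell\le2(\ell+1)^22^{-\ell}N$. The estimates therefore contribute at most
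$$C\sum_{\ell<J}t_\ell(\ell+1)s_\ell\le CrN\sum_{\ell\ge0}(\ell+1)^52^{-\ell}\le Ckr^{3/2}$$
to $\log|\mathcal U|$. ∎

### 4.4. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** In this proof, constants may depend on the distribution. Put $f(X)=\|\mathcal B(X)\|_1/m$. We use [2, Proposition 1]: there are $b_1,b_2,c>0$ such that each fixed symmetric $X$ satisfies
$$b_1\|X\|_{\rm F}\le f(X)\le b_2\|X\|_{\rm F}\tag{13}$$
with probability at least $1-2e^{-cm}$.

Fix $U,U'\in\mathcal U$. Let $\mathcal S$ be the set of symmetric matrices of unit Frobenius norm, rank at most $4r$, and range in $U+U'$. It has a $\delta$-net of size $\exp(Ckr^{3/2}\log(C/\delta))$ [16, Lemma 3.1].

A difference of two elements of $\mathcal S$ splits spectrally into two orthogonal matrices, each of rank at most $4r$ and with range in $U+U'$. Thus
$$f(X-X')\le\sqrt2\,\|X-X'\|_{\rm F}\sup_{\mathcal S}f\qquad(X,X'\in\mathcal S).$$
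Take $\delta=b_1/(6b_2)$. If (13) holds on the net, this inequality gives first $\sup_{\mathcal S}f\le2b_2$ and then $\inf_{\mathcal S}f\ge b_1/2$.

For $m\ge C_1m_0$, a union bound makes (13) hold on the nets of all pairs $(U,U')$ and at the fixed matrix $\Sigma-M_0$, with the stated probability. On this event the minimum in (5) is attained, and
$$\frac{b_1}2\|\hat\Sigma-M_0\|_{\rm F}\le f(\hat\Sigma-M_0)\le\frac2m\|\tilde y-\mathcal B(M_0)\|_1\le2b_2\|\Sigma-M_0\|_{\rm F}+\frac{2\|\eta\|_1}m.$$
Proposition 1 completes the proof. ∎

**Corollary 1.** For the upper bound, apply Proposition 1 with $\Sigma_\Omega=0$ and $r=\lceil C/\varepsilon^2\rceil\le k$. Every element of $\mathcal K$ is within $\varepsilon/2$ of a PSD matrix of trace at most one with range in some $U\in\mathcal U$. For fixed $U$, these matrices form a set of Gaussian width $O(\sqrt{\dim U})$. By Sudakov's inequality, its entropy at scale $\varepsilon/2$ is $O(\varepsilon^{-2}\dim U)=O(k/\varepsilon^3)$. Adding $\log|\mathcal U|$ gives the upper bound.

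For the first term of the lower bound, take $\theta=1$, $\rho=\lfloor(c_0/(21\varepsilon))^2\rfloor$ and $d=\lceil k\sqrt\rho\,\rceil$ in (6). By (7), the matrices $F(Z)/(10\rho)$ lie in $\mathcal K$. They are more than $2\varepsilon$ apart, and there are at least $e^{ck/\varepsilon^3}$ of them.

For the second term, let $\rho=\lfloor1/(16\varepsilon^2)\rfloor$ and $b=\lfloor n/(\rho k)\rfloor\ge8n\varepsilon^2/k$. Index $\rho kb$ of the coordinates by triples. For a word $w\in\{1,\dots,b\}^{\rho\times k}$, put
$$x_l=k^{-1/2}\sum_{i\le k}e_{(l,i,w_{li})},\qquad M_w=\frac1\rho\sum_{l\le\rho}x_lx_l^T\in\mathcal K.$$
Words at Hamming distance $h$ satisfy $\|M_w-M_{w'}\|_{\rm F}^2\ge2h/(k\rho^2)$. Greedy selection gives at least $(b/4)^{\rho k/2}$ words at pairwise distance at least $\rho k/2$. Their matrices are at least $\rho^{-1/2}\ge4\varepsilon$ apart. ∎

### 4.5. Proof of Theorem 3

By polarization, a bilinear form $u^T\Sigma v$ costs two quadratic measurements. All the vectors $u,v$ used below are drawn in advance, independently across stages. Set
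$$h=\lceil\log_2n\rceil,\qquad s=\lceil k\sqrt r\,\rceil,\qquad N=sh.$$

We prove the error bound $C\tau/\sqrt r$ for any $\tau>0$ with $\tau\ge\nu(\Sigma_{\rm c})$. The scheme does not use $\tau$, so letting $\tau\downarrow0$ covers the case $\Sigma_{\rm c}=0$. All estimates are homogeneous, and we take $\tau=1$.

Let $\pi_j=\pi_j(\Sigma)$ and $I_0=\{j:\pi_j>1/N\}$. Outside $\omega$, the weights of $\Sigma$ and $\Sigma_{\rm c}$ agree. Lemma 2 gives $|I_0|\le k+3N/2$ and $\sum_{j\notin I_0}\pi_j\le3/2+k/N$. Thus $(\Sigma,N)$ satisfies (8).

We need one standard estimate.

**Lemma 4.** *Let $V\subseteq\mathbb R^n$ be a fixed subspace of dimension at most $d$, where $d\ge1$. Let $\Phi$ have $q=\lceil Cd\log n\rceil$ rows of i.i.d. $N(0,1/q)$ entries. With probability at least $1-1/(100n)$,*
$$\|u+v\|_2\le2\|\Phi(u+v)\|_2+\frac{\|v\|_1}{2\sqrt d}\qquad\text{for all }u\in V,\ v\in\mathbb R^n.\tag{14}$$

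*Proof.* It suffices to show $\|\Phi x\|_2\ge1/2$ on the set $\mathcal T$ of unit vectors $x=u+v$ with $\|v\|_1\le2\sqrt d$. Let $g$ be standard Gaussian, with projection $g_V$ onto $V$. Then $\langle g,x\rangle=\langle g_V,x\rangle+\langle g-g_V,v\rangle$. So $\mathcal T$ has Gaussian width $w\le\sqrt d+2\sqrt{2d\log(2n)}$. Gordon's theorem [17] gives $\inf_{\mathcal T}\sqrt q\,\|\Phi x\|_2\ge\sqrt{q-1}-w-t$ with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt q/4$. ∎

**Stage 1: dominant coordinates.** Perform $\lceil CN\log n\rceil$ independent tests. Each draws an $N$-probe $\xi$ with support $T$, a vector $\zeta$ of i.i.d. standard Cauchy entries, and a standard Gaussian vector $g$. It records
$$X=\xi^T\Sigma\xi+\frac{|\zeta^T\Sigma\xi|}k+\frac{|g^T\Sigma\xi|}{\sqrt k}.$$
The *score* of $j$ is the empirical $13/16$-quantile of $X$ over the tests with $j\in T$, or zero if there are none. Let $\hat I$ contain the $\min\{n,2\cdot10^4N\}$ coordinates with the highest scores. We claim that $\hat I\supseteq I_0$ with probability at least $0.99$.

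Condition on $j\in T$. By flipping the sign of $\xi_j$, any seminorm of $\xi$ is at least its value at $e_j$ with probability at least $1/2$. Apply this to whichever of $\|\Sigma^{1/2}\xi\|_2$, $\|\Sigma\xi\|_1$ and $\|\Sigma\xi\|_2$ corresponds to the largest term of $\pi_j$. For fixed $w\ne0$, the ratios $\zeta^Tw/\|w\|_1$ and $g^Tw/\|w\|_2$ are standard Cauchy and standard normal. Each exceeds $1/2$ in magnitude with probability at least $1/2$. Hence
$$\mathbb P(X\ge\pi_j/6\mid j\in T)\ge1/4.\tag{15}$$

Now suppose that $\pi_j\le p=10^{-4}/N$, and let
$$Y=\xi^T\Sigma\xi+\frac{\|\Sigma\xi\|_1}k+\frac{\|\Sigma\xi\|_2}{\sqrt k}.$$
Then $\mathbb E[Y\mid T]\le\pi(T)$ and $\mathbb E[\pi(T\setminus I_0)\mid j\in T]\le4p$. Also $\mathbb P(X>30Y\mid\xi)\le0.03$. Accounting separately for the event that $T$ meets $I_0$, Markov's inequality gives
$$\mathbb P\big(X>1/(7N)\mid j\in T\big)\le3Np+210N\cdot4p+0.03<1/8.\tag{16}$$

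By Chernoff's bound, with probability at least $0.995$ every coordinate occurs in a large multiple of $\log n$ tests. Apply Hoeffding's inequality to (15) and (16), with a union bound over $j$. With total probability at least $0.99$, all scores on $I_0$ exceed $1/(6N)$, and all coordinates with $\pi_j\le p$ score at most $1/(7N)$. At most $k+3/(2p)\le2\cdot10^4N$ coordinates have $\pi_j>p$. The claim follows.

**Stage 2: unbiased products.** For $0\le\ell<h$, draw $\Phi_\ell$ as in Lemma 4, with $V=\{0\}$ and $d=2^\ell s$. With probability at least $0.99$ they all satisfy (14), and we condition on such a choice. Let $\Phi_h=I_n$.

For a vector $w$, let $w^{(\ell)}$ minimize $\|v\|_1$ subject to $\Phi_\ell v=\Phi_\ell w$. Then $w^{(h)}=w$, and (14) gives $\|w-w^{(\ell)}\|_2\le\|w\|_1/\sqrt{2^\ell s}$. Following the idea of [12], draw independent Bernoulli variables $\chi_\ell$ with means $2^{-\ell}$ and put
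$$\hat w=w^{(0)}+\sum_{\ell=1}^h2^\ell\chi_\ell\,\big(w^{(\ell)}-w^{(\ell-1)}\big).$$
Then $\mathbb E\hat w=w$, and
$$\mathbb E\|\hat w-w\|_2^2\le\sum_{\ell=1}^h2^\ell\|w^{(\ell)}-w^{(\ell-1)}\|_2^2\le\frac{6h}s\|w\|_1^2.$$
Level $\ell\ge1$ has to be measured only if $\chi_\ell$ or $\chi_{\ell+1}$ equals one. The expected number of linear forms is therefore $O(sh\log n)$.

Apply this to $w=\Sigma\xi_i$ for $r$ fresh $N$-probes, with fresh Bernoulli variables each time. Abort if the total cost, which is known in advance, exceeds $100$ times its mean. This has probability at most $0.01$. We analyze the procedure without the cap and count aborting as a failure.

Let $U_0$ be as in Lemma 3, and let $Q$ project onto $U_0^\perp$. Here $\kappa k^2/N=6k^2/s^2\le6/r$. Since $\Sigma_{\rm c}\preceq\Sigma$, fact (F2) gives $\Sigma_{\rm c}e_j=\Sigma^{1/2}z_j$ with $\sum_j\|z_j\|_2^2\le1$. By Lemma 3 and Markov's inequality, with probability at least $0.99$,
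$$\|Q\Sigma_{\rm c}\|_{\rm F}^2\le C/r.\tag{17}$$
The decoder forms the span $U$ of the $\hat w_i$ and the coordinates in $\hat I$. On the events above, $U\supseteq U_0$ and $\dim U\le d:=3\cdot10^4N$. We condition on these events.

**Stage 3: products with Gaussian vectors.** Draw $\Phi$ as in Lemma 4 with this $d$. It is independent of $U$, so (14) holds for $V=U$ with probability at least $0.99$. For a standard Gaussian vector $g$, measure $\Phi\Sigma g$. Return $\hat x=\hat u+\hat v$, where $(\hat u,\hat v)$ minimizes
$$2\|\Phi\Sigma g-\Phi(u+v)\|_2+\frac{\|v\|_1}{2\sqrt d}\qquad\text{over }u\in U,\ v\in\mathbb R^n.$$

Let $\omega'=\omega\setminus I_0$. We can write $\Sigma g=u_0+v_0+e$, with
$$u_0\in U_0,\qquad v_0=P_{\omega'}\Sigma_\Omega g,\qquad e=Q\Sigma_{\rm c}g.$$
Compare the minimizer with $(u_0,v_0)$ and apply (14) to their difference. This gives
$$\|\hat x-\Sigma g\|_2\le\|e\|_2+4\|\Phi e\|_2+\|v_0\|_1/\sqrt d.\tag{18}$$

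For $j\in\omega'$ we have $\|\Sigma e_j\|_2\le\sqrt k/N$ and $\|\Sigma_{\rm c}e_j\|_2^2\le(\Sigma_{\rm c})_{jj}\operatorname{tr}\Sigma_{\rm c}\le1/N$. Hence
$$\|P_{\omega'}\Sigma_\Omega\|_{\rm F}\le k/N+\sqrt{k/N}\le2\sqrt{k/N}.$$
Since $v_0$ is $k$-sparse, $\mathbb E\|v_0\|_1^2/d\le4k^2/N^2\le4/r$. Also $\mathbb E\|\Phi e\|_2^2=\mathbb E\|e\|_2^2\le C/r$ by (17). So the right side of (18) has second moment at most $C/r$ over $(\Phi,g)$.

**Stage 4: reconstruction.** Draw standard Gaussian matrices $G\in\mathbb R^{n\times q_1}$ and $\Psi\in\mathbb R^{q_2\times n}$, with $q_1=200r$ and $q_2=100q_1$. Apply Stage 3 to the columns of $G$ and the rows of $\Psi$. This produces
$$Y_1=\Sigma G+E_1,\qquad Y_2=\Psi\Sigma+E_2.$$
By (18) and Markov's inequality, $\|E_i\|_{\rm F}^2\le Cq_i/r$ for $i=1,2$, outside a further event of probability $0.02$. Let the columns of $O$ be an orthonormal basis of the range of $Y_1$. As in [14], output
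$$\hat\Sigma=O(\Psi O)^\dagger Y_2.$$

To bound the error, let $M_1=\Sigma_\Omega+(\Sigma_{\rm c})_r$ and $R=\Sigma-M_1$. By (F1), $\|R\|_{\rm F}\le r^{-1/2}$. Let the columns of $V_1$ be an orthonormal basis of the range of $M_1$.

A standard Gaussian $q\times q'$ matrix with $q\ge100q'$ has least singular value at least $\sqrt q/2$ with probability at least $0.99$. This applies to $G^TV_1$. It also applies to $\Psi O$, because $O$ is independent of $\Psi$. Put $Q_1=I-OO^T$. The identity
$$Y_1(V_1^TG)^\dagger V_1^T=M_1+(RG+E_1)(V_1^TG)^\dagger V_1^T$$
shows that
$$\|Q_1\Sigma\|_{\rm F}\le\|R\|_{\rm F}+\frac2{\sqrt{q_1}}\big(\|RG\|_{\rm F}+\|E_1\|_{\rm F}\big).$$
Similarly, $\hat\Sigma-\Sigma=-Q_1\Sigma+O(\Psi O)^\dagger(\Psi Q_1\Sigma+E_2)$, so
$$\|\hat\Sigma-\Sigma\|_{\rm F}\le\|Q_1\Sigma\|_{\rm F}+\frac2{\sqrt{q_2}}\big(\|\Psi Q_1\Sigma\|_{\rm F}+\|E_2\|_{\rm F}\big).$$
By Markov's inequality, each of the bounds $\|RG\|_{\rm F}\le10\sqrt{q_1}\|R\|_{\rm F}$ and $\|\Psi Q_1\Sigma\|_{\rm F}\le10\sqrt{q_2}\|Q_1\Sigma\|_{\rm F}$ holds with probability at least $0.99$. Therefore $\|\hat\Sigma-\Sigma\|_{\rm F}\le C/\sqrt r$. If a PSD output is wanted, projecting onto the PSD cone does not increase the error.

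The failure probabilities sum to less than $1/3$. The number of measurements is
$$O(N\log n+rsh\log n+rN\log n)=O(kr^{3/2}\log^2n).\qquad∎$$

## 5. CONCLUSIONS

For $n\ge k^2$, the $k^2r$ measurements in the worst-case guarantee of [1] are forced by its universal stability bound, whatever the algorithm. For a fixed matrix with a PSD residual, and $r$ above a constant, the same bound costs $kr^{3/2}$ measurements up to logarithms. The exponent $3/2$ reflects the term $k/\varepsilon^3$ in the entropy of PSD matrices with bounded trace and $\ell_1$ norm.

Two questions remain. The lower bounds in Theorem 1(b) and (c) lose a factor $\log n$, which may be removable. We also do not know whether the rate of Theorem 2 can be attained efficiently from i.i.d. measurement vectors, since Theorem 3 depends on its design.

## 6. REFERENCES

[1] Y. Chen, Y. Chi, and A. J. Goldsmith, "Estimation of simultaneously structured covariance matrices from quadratic measurements," in *IEEE ICASSP*, 2014, pp. 7669–7673.

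[2] ——, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Transactions on Information Theory*, vol. 61, no. 7, pp. 4034–4059, 2015.

[3] X. Li and V. Voroninski, "Sparse signal recovery from quadratic measurements via convex programming," *SIAM Journal on Mathematical Analysis*, 2013.

[4] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Transactions on Information Theory*, 2015.

[5] S. Foucart, R. Gribonval, L. Jacques, and H. Rauhut, "Jointly low-rank and bisparse recovery: Questions and partial answers," *Analysis and Applications*, vol. 18, no. 1, pp. 25–48, 2020.

[6] S. Bahmani and J. Romberg, "Sketching for simultaneously sparse and low-rank covariance matrices," arXiv:1510.01670, 2015.

[7] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *Journal of the American Mathematical Society*, 2009.

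[8] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet, "A direct formulation for sparse PCA using semidefinite programming," *SIAM Review*, 2007.

[9] M. Neykov, "Polynomial-time near-optimal estimation over certain type-2 convex bodies," arXiv:2512.22714.

[10] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[11] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," *Comptes Rendus Mathématique*, 2022.

[12] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

[13] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *Journal of the ACM*, 2006.

[14] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," in *ACM STOC*, 2009.

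[15] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *IEEE FOCS*, 2011.

[16] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Transactions on Information Theory*, 2011.

[17] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.
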